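# A direct proof that two-step MIR inequalities define facets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short, self-contained proof of a theorem of Dash and Günlük (2006): for every scaling factor and step size admitted by their theorem, the two-step mixed-integer rounding (MIR) inequality defines a facet of the master cyclic group polyhedron. Validity follows from the superadditivity of the floor function. The facet property follows from one formula for tight integer points, whose independence can be read off. The proof uses neither Gomory's characterization of facets, nor his theorems on group mappings, nor the two-slope theorem. It also yields the scaled MIR facets.

## 1 Introduction

Many cutting planes used in integer programming are computed from a single row of a simplex tableau. Such a row gives rise to the set

$$Y=\Big\{x\in Z^{|J|},\ z\in Z\ :\ \sum_{j\in J}a_jx_j+z=b,\ \ x\ge 0\Big\},$$

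where $J$ is finite. A standard test of the strength of a cut for $Y$ is whether the same formula gives a facet of Gomory's [3] *master cyclic group polyhedron*

$$P(n,r)=conv\Big\{w\in Z^{n-1}\ :\ \sum_{i=1}^{n-1}i\,w_i\equiv r \pmod n,\ \ w\ge 0\Big\},$$

where $n>r>0$ are integers.

Dash and Günlük [1] introduced the *two-step MIR inequalities* for $Y$. Their main result [1, Theorem 23] is that these inequalities define facets of $P(n,r)$, even after the equation is scaled by an integer $t$, provided that the step size satisfies certain arithmetic conditions. Their proof has three stages:

- Validity is deduced from a facet of a mixed-integer set with three variables.
- The case $t=1$ is settled using Gomory's characterization of facets. This requires the coefficients to be subadditive and symmetric, and to be extreme among such vectors.
- The general case is reduced to $t=1$ using Gomory's theorems on automorphisms and homomorphisms.

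As noted in [1], the underlying functions have two slopes, so the theory of Gomory and Johnson [4] offers a second route. One verifies subadditivity and symmetry, applies the two-slope theorem, restricts to a finite group, and pulls the result back by a homomorphism. See [7, Section 1] for the last two steps. Kianfar and Fathi [5, 6] obtain two-slope facets of infinite and finite group problems from the more general $n$-step MIR functions. Dey and Richard [2] recover a subfamily of the two-step MIR inequalities from their sequential-merge operation.

In this paper we prove the theorem from the definition of a facet, treating all scaling factors at once. The result belongs to [1]; our contribution is the proof. It rests on the function (4) and the vectors (6), neither of which we have seen used for this purpose. Several ideas behind them are borrowed:

- The function $G$ below gives the coefficients of inequality (12) of [1], and the three vectors in (7) correspond to tight points in [1, Lemma 3].
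- Moving by the smallest group element in either direction is the idea behind the two-slope theorem [4]. It also appears in [1, Theorem 22].
- Correcting a solution with a variable whose coefficient is zero is the device behind Gomory's homomorphism theorem [3].
- Superadditivity of the floor function, and the use of one tight point for each lifted variable, are classical [9].

The rest of the paper is organized as follows. We finish this section by defining the two-step MIR function. Section 2 proves validity and Section 3 proves the facet property; together they form the whole proof. Section 4, on which nothing else depends, recovers the comparison made in [1] with the cut of Letchford and Lodi [8].

### 1.1 The two-step MIR function

For $y\in R$, let $\mathrm{fr}(y)=y-\lfloor y\rfloor$, $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$.

**Definition 1** *Let $0<\alpha\le\beta<1$, and put $\tau=\lceil\beta/\alpha\rceil$ and $\rho=\beta-(\tau-1)\alpha$, so that $0<\rho\le\alpha$. The pair $(\alpha,\beta)$ is* admissible *if $\tau\alpha\le1$. For an admissible pair and $v\in[0,1)$, let*

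$$k(v)=\min\{\lceil v/\alpha\rceil,\tau\}-1,\qquad \varepsilon(v)=v-k(v)\alpha-\rho,\qquad G(v)=(k(v)+1)\rho-\varepsilon(v)^-.$$

*The* two-step MIR function *$g=g^{\beta,\alpha}$ is the function with period 1 given on $[0,1)$ by*

$$g(v)=\frac{G(v)-\rho\tau v}{\rho\tau(1-\beta)}. \tag{1}$$

Writing out (1) for $\varepsilon(v)<0$ and for $\varepsilon(v)\ge0$ gives the two cases of [1, Definition 8], where $\rho<\alpha$ is also assumed. We allow $\rho=\alpha$. In particular, $\alpha=\beta$ gives $G(v)=\min\{v,\beta\}$, and $g$ is then the ordinary MIR function. Note that $\varepsilon(0)=\alpha-\rho\ge0$, so $G(0)=g(0)=0$.

It may help to picture $G$. It rises with slope 1 on the intervals $[k\alpha,k\alpha+\rho]$ for $k=0,\dots,\tau-1$, and is flat elsewhere. We call the right endpoints $k\alpha+\rho$ *peaks*. The last peak is $\beta$, and $\varepsilon(v)$ is the signed distance of $v$ from peak number $k(v)$.

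We use (1) through the following identity. If $v_j\in[0,1)$ and $\sum_j v_jx_j=\beta+q$, then

$$\rho\tau(1-\beta)\Big(\sum_j g(v_j)x_j-1\Big)=\sum_jG(v_j)x_j-\rho\tau(q+1). \tag{2}$$

## 2 Two-step MIR inequalities

In this section we prove validity by inverting $G$. The inverse only has to put the flat pieces back, and two floor terms do this.

**Lemma 2** *Let $t\in Z$ and $\beta=\mathrm{fr}(tb)$, and suppose that $(\alpha,\beta)$ is admissible. Then the $t$-scaled two-step MIR inequality*

$$\sum_{j\in J}g^{\beta,\alpha}(ta_j)\,x_j\ge1 \tag{3}$$

*is valid for $Y$.*

**Proof.** Define

$$c(y)=y+(\alpha-\rho)\Big\lfloor\frac{y}{\rho}\Big\rfloor+(1-\tau\alpha)\Big\lfloor\frac{y}{\rho\tau}\Big\rfloor. \tag{4}$$

Both floor terms have non-negative coefficients, so $c(y)+c(y')\le c(y+y')$ for all $y,y'$.

We claim that $v\le c(G(v))$ for $v\in[0,1)$. Write $k=k(v)$. If $\varepsilon(v)<0$, then $k\ge0$ and $G(v)=k\rho+(v-k\alpha)\ge k\rho$. Hence $c(G(v))\ge G(v)+k(\alpha-\rho)=v$. If $\varepsilon(v)\ge0$, then $G(v)=(k+1)\rho$. In this case $c(G(v))$ equals $(k+1)\alpha\ge v$ when $k+1<\tau$, and equals $1>v$ when $k+1=\tau$.

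Now let $(x,z)\in Y$ and $v_j=\mathrm{fr}(ta_j)$, so that $\sum_jv_jx_j=\beta+q$ for an integer $q$. Put $S=\sum_jG(v_j)x_j$. Since $x$ is non-negative and integral,

$$\beta+q\ \le\ \sum_jc(G(v_j))\,x_j\ \le\ c(S).$$

If $S<\rho\tau(q+1)$, then bounding each term of (4) gives

$$c(S)<\rho\tau(q+1)+(\alpha-\rho)\big(\tau(q+1)-1\big)+(1-\tau\alpha)q=\beta+q,$$

a contradiction. Thus $S\ge\rho\tau(q+1)$, and (3) follows from (2). ∎

## 3 Facets of cyclic group polyhedra

We next construct one tight point for each variable. Starting from the coefficient of that variable, we move to its peak in small steps, and then hop from peak to peak until we reach $\beta$.

**Theorem 3** *Let $n>r>0$ and $t$ be integers, and let $s=tr \bmod n$. Let $\Delta$ be a multiple of $\gcd(t,n)$ with $0<\Delta\le s$ and $\Delta\lceil s/\Delta\rceil\le n$. Then*

$$\sum_{i=1}^{n-1}g^{s/n,\,\Delta/n}(ti/n)\,w_i\ge1 \tag{5}$$

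*defines a facet of $P(n,r)$.*

**Proof.** The pair $\alpha=\Delta/n$, $\beta=s/n$ is admissible, so (5) is valid by Lemma 2 with $a_i=i/n$ and $b=r/n$. We exhibit $n-1$ linearly independent points of $P(n,r)$ at which it is tight. Let $e_1,\dots,e_{n-1}$ be the unit vectors, and let $e_0$ be the zero vector.

Put $\delta=\gcd(t,n)/n$ and $v_i=\mathrm{fr}(ti/n)$. The numbers $v_i$ are multiples of $\delta$, and each of $\delta,2\delta,\dots,1-\delta$ occurs among them. The numbers $\rho,\alpha,\beta$ are also multiples of $\delta$, with $\delta\le\rho\le\alpha\le\beta\le1-\delta$. Choose indices $p,h,m$, not necessarily distinct, with $v_p=\delta$, $v_h=\alpha$ and $v_m=1-\delta$. Writing $k_i=k(v_i)$ and $\varepsilon_i=\varepsilon(v_i)$, Definition 1 gives:

| $i$ | $v_i$ | $k_i$ | $\varepsilon_i$ | $G(v_i)$ |
|---|---|---|---|---|
| $p$ | $\delta$ | $0$ | $\delta-\rho\le0$ | $\delta$ |
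| $h$ | $\alpha$ | $0$ | $\alpha-\rho\ge0$ | $\rho$ |
| $m$ | $1-\delta$ | $\tau-1$ | $1-\delta-\beta\ge0$ | $\rho\tau$ |

*The points.* For each $i$ with $v_i\ne0$, define the non-negative integral vector

$$u^i=e_i+(\tau-1-k_i)\,e_h+\frac{\varepsilon_i^-}{\delta}\,e_p+\frac{\varepsilon_i^+}{\delta}\,e_m. \tag{6}$$

With $q=\varepsilon_i^+/\delta$, we have

$$\begin{aligned}
\sum_jv_ju^i_j&=(k_i\alpha+\rho+\varepsilon_i)+(\tau-1-k_i)\alpha+\varepsilon_i^-+(q-\varepsilon_i^+)=\beta+q,\\
\sum_jG(v_j)u^i_j&=\big((k_i+1)\rho-\varepsilon_i^-\big)+(\tau-1-k_i)\rho+\varepsilon_i^-+q\rho\tau=\rho\tau(q+1).
\end{aligned}$$

By (2), $u^i$ satisfies (5) with equality. The first equation also shows that $t\sum_jju^i_j\equiv tr\pmod n$. Therefore $i'=(r-\sum_jju^i_j)\bmod n$ satisfies $i'=0$ or $v_{i'}=0$. As $g(0)=0$, the vector $w^i=u^i+e_{i'}$ is a tight point of $P(n,r)$. For each $i$ with $v_i=0$, we take the tight point $w^i=w^m+ne_i$.

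*Independence.* Suppose that $\lambda\in R^{n-1}$ is orthogonal to every $w^i$. If $v_i=0$, then $w^i-w^m=ne_i$, so $\lambda_i=0$. Consequently $\lambda$ is orthogonal to every $u^i$. By the table,

$$u^m=\frac{1-\beta}{\delta}\,e_m,\qquad u^h=\tau e_h+\frac{\alpha-\rho}{\delta}\,e_m,\qquad u^p=\frac{\rho}{\delta}\,e_p+(\tau-1)e_h. \tag{7}$$

These give $\lambda_m=0$, $\lambda_h=0$ and $\lambda_p=0$ in turn, and then (6) gives $\lambda=0$.

Finally, $(n+1)w^m$ lies in $P(n,r)$ and is not tight. Hence $P(n,r)$ has dimension $n-1$, and the face defined by (5) has dimension $n-2$. ∎

Theorem 23 of [1] assumes that $0<\Delta<s$, that $s<\Delta\lceil s/\Delta\rceil<n$, and that $\Delta$ is congruent modulo $n$ to a multiple of $t$. The last condition means that $\gcd(t,n)$ divides $\Delta$. Thus Theorem 3 contains that theorem, including its unscaled case [1, Theorem 22]. Taking $\Delta=s$ gives [1, Theorem 21] as well.

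**Corollary 4** *If $tr$ is not a multiple of $n$, then the $t$-scaled MIR inequality defines a facet of $P(n,r)$.*

**Example 5** *Let $n=10$, $r=7$, $t=1$ and $\Delta=4$. After multiplication by 9, inequality (5) reads*

$$2w_1+4w_2+6w_3+3w_4+5w_5+7w_6+9w_7+6w_8+3w_9\ge9.$$

*Here $m=9$, $h=4$ and $p=1$. The vectors (7) are $3e_9$, $2e_4+e_9$ and $3e_1+e_4$. The other six tight points are*

$$e_2+e_1+e_4,\quad e_3+e_4,\quad e_5+2e_1,\quad e_6+e_1,\quad e_7,\quad e_8+e_9.$$

*Each point in this list involves exactly one variable that has not appeared before it, so the nine points form a triangular matrix.*

## 4 The strong fractional cut

In this section we assume that $f=\mathrm{fr}(b)>0$, and fix an integer $\kappa\ge\lceil1/f\rceil-1$. Let

$$\sigma_j=\frac1f\left(\mathrm{fr}(a_j)-\frac1{\kappa+1}\left\lceil\frac{\kappa(\mathrm{fr}(a_j)-f)}{1-f}\right\rceil^{+}\right).$$

For the smallest such $\kappa$, the inequality $\sum_j\sigma_jx_j\ge1$ is the *strong fractional cut* of [8]. Dash and Günlük dominate it by a limit of two-step MIR inequalities [1, Proposition 17]. Since $J$ is finite, a single such inequality suffices.

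**Proposition 6** *Let $\beta=1-f$. If $\alpha<\beta/\kappa$ is sufficiently close to $\beta/\kappa$, then $(\alpha,\beta)$ is admissible and $g^{\beta,\alpha}(-a_j)\le\sigma_j$ for all $j\in J$.*

**Proof.** For such $\alpha$ we have $\tau=\kappa+1$. Also $\tau\alpha<(\kappa+1)\beta/\kappa\le1$, because $(\kappa+1)f\ge1$. If $a_j\in Z$, both coefficients are zero. Otherwise let $v=\mathrm{fr}(-a_j)=1-\mathrm{fr}(a_j)$ and $\ell=\min\{\lfloor\kappa v/\beta\rfloor,\kappa\}$. Since $v/\alpha$ is slightly larger than $\kappa v/\beta$, we have $k(v)=\ell$. The rounded term in $\sigma_j$ is $\lceil\kappa-\kappa v/\beta\rceil^+=\kappa-\ell$. Therefore

$$\sigma_j=\frac{\ell+1-\tau v}{\tau(1-\beta)}=g(v)+\frac{\varepsilon(v)^-}{\rho\tau(1-\beta)}\ \ge\ g(v). \qquad ∎$$

The dominating inequality is the one found in [1]. Indeed, if $0<v=\ell\beta/\kappa<\beta$, then $\varepsilon(v)^-=\rho(1-\ell/\kappa)$, and so $g(v)=v/\beta$. For every other $v>0$ we have $\varepsilon(v)\ge0$ once $\alpha$ is close enough to $\beta/\kappa$, and so $g(v)=\sigma_j$. These are the coefficients of the extended two-step MIR inequality [1, Definition 12].

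## 5 Concluding Remarks

In this paper we obtained the scaled two-step MIR facets of $P(n,r)$ from one superadditive function and one family of tight points. Subadditivity and symmetry of $g$ never had to be checked. Scaling required only the correction term $e_{i'}$ and the directions $ne_i$.

The argument is specific to these inequalities, and does not replace the two-slope theorem in general. It is natural to ask whether one further floor term in (4) and one further hop length in (6), for each additional rounding step, give an equally short treatment of the $n$-step MIR facets of [5, 6].
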